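# Off-Policy Interval Estimation with Coverage in Hindsight: When the Bias–Uncertainty Tradeoff Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) for the value of a target policy in a discounted Markov decision process (MDP) whose data come from an unknown and arbitrarily adaptive behavior. Coverage is required only in hindsight: the target visitation is at most $C$ times the pooled data distribution. Existing guarantees for general function classes in this setting pay for the complexity of the class in their leading term. We show that the need for this payment depends on what the class describes. If it describes the transition kernel, as in linear, low-rank and sufficiently smooth MDPs, we construct a finite-sample CI for the normalized value with length $O(\sqrt{C\log(2/\delta)/((1-\gamma)n)})$ after a polynomial burn-in. This length is minimax optimal, has no complexity factor, and requires no model of the importance weights. If the class is only Bellman complete, every estimator must pay: the error is of order $\sqrt{Cp/n}$, up to logarithms, for $p$ linear features, and no better than $n^{-1/4}$, up to logarithms, for kernel balls. The main tool is a deterministic theorem showing that rejection sampling can be imitated online without knowing the sampling distributions.

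## 1. Introduction

Off-policy evaluation (OPE) asks what a policy would earn, given records produced by other policies. In medicine and other fields where deployment is risky, the answer must come with a confidence interval. The records are often adaptive: clinicians and learning algorithms change their behavior in response to earlier outcomes, and they seldom log how.

For independent or mixing data, the theory is well developed. Marginalized importance sampling [21, 27] and doubly robust corrections [15] give point estimators. Intervals follow from asymptotic theory [25] or from concentration of weighted Bellman errors [8, 12]. With linear features, the leading error term does not depend on the dimension [2, 6].

Zhou, Li, Zhu and Qu [30] posed the interval problem under a *minimum data collection condition*. Each recorded transition obeys the MDP, and the choice of state-action pairs is unrestricted. They identified a tradeoff: a richer class of importance weights lowers the bias but raises the uniform statistical error. Their goal was an interval free of this tradeoff. Their kernel interval still pays for the Hilbert norm of the weights, which a bound on the density ratio does not control. Their second proposal is discussed in Remark 3.1.

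Other guarantees for adaptive data carry a similar cost. With $p$ linear features, the confidence bounds of [6, 14, 29] contain a factor $\sqrt p$. The tabular bound of [22] adds standard errors over state-action pairs. In linear regression, a dimension factor is unavoidable when error is measured against the realized feature covariance [16, 20]. Predictable weighting can avoid such costs, but existing analyses use known propensities [10, 18] or further restrictions on the design [5, 20].

We ask whether a bounded density ratio is enough when it holds only for the pooled data. No single period then needs to cover the target. A region may be visited for the last time before the analyst can know this, and each behavior distribution is seen through a single draw. Our contributions are as follows.

First, we prove an online balancing theorem. A data stream that covers a known distribution in hindsight can be weighted, one point at a time and irrevocably, to match that distribution on a prescribed function class. The theorem holds for individual sequences and uses no densities.

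Second, we use it to remove the tradeoff whenever the function class describes the transition kernel. The CI is valid without any coverage. Under coverage, its length is minimax optimal in the sample size, the coverage constant, the horizon and the confidence level simultaneously.

Lastly, we prove that the tradeoff cannot be removed under Bellman completeness alone. Adaptive data therefore separate two standard models that have the same leading rate under nonadaptive data. The table shows leading terms, with $\gamma$ fixed and logarithms omitted.

| Model with $p$ features | Nonadaptive data | Adaptive data, earlier upper bounds | Adaptive data, minimax rate proved here |
|---|---|---|---|
| Linear MDP | $\sqrt{C/n}$ | $\sqrt{Cp/n}$ | $\sqrt{C/n}$ |
| Linear Bellman complete | $\sqrt{C/n}$ | $\sqrt{Cp/n}$ | $\sqrt{Cp/n}$ |

The positive result is statistical. Its burn-in has a large degree, and the procedure is not computationally efficient.

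Section 2 gives the model, and Section 3 decomposes the error. Section 4 constructs the weights, and Section 5 assembles the interval. Section 6 states the main theorems, and Section 7 discusses what remains open. Proofs are in the appendix.

## 2. Preliminaries

### 2.1 Markov Decision Process

Consider an MDP with standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, initial state $s^0$ and discount factor $\gamma\in[0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. The transition kernel $P$ and the reward $r:\mathcal X\to[0,1]$ are unknown. The target policy $\pi$ is known.

We write $q(s,\pi)=\int q(s,a)\pi(da|s)$, $Pv(x)=\int v(s')P(ds'|x)$, $P^\pi q=P[q(\cdot,\pi)]$ and $\nu(f)=\int f\,d\nu$. The normalized discounted visitation $d^\pi$ satisfies

$$d^\pi(f)=(1-\gamma)f(s^0,\pi)+\gamma\, d^\pi(P^\pi f).\tag{1}$$

The estimand is the normalized value $J=d^\pi(r)\in[0,1]$, so the usual discounted return is $HJ$. The norm of $L_2(d^\pi)$ is $\|\cdot\|_\pi$, and $\lesssim$ hides universal constants.

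### 2.2 Data Collection and Coverage

We observe $(x_i,r_i,s_i')_{i\le n}$, adapted to a filtration $(\mathscr D_i)$ that may contain unobserved variables. As in [30], we assume only that

$$r_i=r(x_i),\qquad s_i'\mid(\mathscr D_{i-1},x_i)\sim P(\cdot|x_i).\tag{2}$$

The rule that chooses $x_i$ may depend on the past and on the true MDP.

Split the data into consecutive blocks of length $b\ge1$, such as episodes. Let $\mu_i$ be the conditional law of $x_i$ given the history $\mathscr D_{b\lfloor(i-1)/b\rfloor}$ before its block, and let $\bar\mu=n^{-1}\sum_i\mu_i$. *Coverage in hindsight* with constant $C\ge1$ is the event

$$\mathcal C=\{d^\pi\le C\bar\mu\}.$$

The measure $\bar\mu$ is random and unknown, and no individual $\mu_i$ has to dominate $d^\pi$. For i.i.d. data, $\mathcal C$ is ordinary single-policy concentrability.

### 2.3 Smooth MDPs

**Assumption 1.** We know a partition $\mathcal Y$ of $\mathcal X$ into at most $e^D$ measurable cells, where $D\ge1$. We also know a class $\mathcal F$ of at most $e^D$ functions $\mathcal X\to[0,1]$ that are constant on cells. The reward $r$, and $Pv$ for every measurable $v:\mathcal S\to[0,1]$, lie within uniform distance $1/n$ of $\mathcal F$.

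This is a covering-number form of the closure condition in [28]. It is also a quantitative version of the smooth MDPs in [25, 30]. It includes the following models.

- **Linear MDPs** [13]. Suppose $r$ and all $Pv$ are linear in a known feature map into the unit ball of $\mathbb R^p$, with coefficient norms at most $B$. Rounding features and coefficients gives $D=p\log(1+4nB)$.
- **Low-rank MDPs.** If $\mathcal X$ is finite and the feature map is an unknown member of a finite set $\Phi$, add $\log|\Phi|+\log|\mathcal X|$ to $D$.
- **Continuous states.** Let $\mathcal S=[0,1]^k$ and let $\mathcal A$ be finite. If $r$ and all $Pv$ lie in a fixed Hölder ball of order $\alpha$, then $D=O(n^{k/\alpha})$. For a fixed ball of a Gaussian reproducing kernel Hilbert space (RKHS), $D$ is polylogarithmic in $n$ [17].

There may be far more cells than observations. Throughout, $\delta\in(0,1)$ is the error level, and

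$$m=\frac n{2C},\qquad \Lambda=b\{D+\log(8/\delta)\}.$$

## 3. Off-Policy Confidence Interval Estimation

### 3.1 Evaluation Bias and Statistical Uncertainty

Let $g:\mathcal X\to[0,1]$ be either $r$ or a known artificial reward. For a function $q$, define the Bellman residual and the transition noise by

$$e_q^g=(1-\gamma)g+\gamma P^\pi q-q,\qquad \zeta_i(q)=\gamma\{q(s_i',\pi)-P^\pi q(x_i)\}.$$

The temporal difference

$$\Delta_i^g(q)=(1-\gamma)g(x_i)+\gamma q(s_i',\pi)-q(x_i)=e_q^g(x_i)+\zeta_i(q)$$

is observable. Let $q_g^\pi$ be the $[0,1]$-valued solution of $e_q^g=0$, and write $q^\pi=q_r^\pi$. Equation (1) gives

$$d^\pi(g)-q(s^0,\pi)=H\,d^\pi(e_q^g).\tag{3}$$

For weights $\tau_i\in[0,1]$, put

$$\mathbb P_\tau(f)=\frac1m\sum_{i=1}^n\tau_if(x_i),\qquad \widehat L(q)=q(s^0,\pi)+\frac Hm\sum_{i=1}^n\tau_i\Delta_i^r(q).$$

This is the doubly robust form used in [12, 15, 30]. By (3),

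$$\widehat L(q)-J=\underbrace{H\{\mathbb P_\tau(e_q^r)-d^\pi(e_q^r)\}}_{\text{bias}}+\underbrace{\frac Hm\sum_i\tau_i\zeta_i(q)}_{\text{uncertainty}}.\tag{4}$$

Weights fitted to the whole dataset can make the bias small. However, later design points depend on earlier noise, so such weights destroy the martingale structure of the second term. Weights that depend only on $x_1,\dots,x_i$ preserve this structure, but they must be chosen before the remaining design is known.

**Remark 3.1.** Zhou et al. [30] also propose maximizing a penalized temporal difference over the weight, separately at each observation. Take their quadratic discriminator, penalty $\lambda$, and a centered temporal difference $\Delta=\pm\sigma$ with $\sigma\le\lambda$. Then $\max_{\tau\ge0}\{\tau\Delta-\lambda(\tau-1)^2/2\}$ has mean $\sigma^2/(2\lambda)$. With random transitions, this route leaves a term that does not vanish as $n$ grows.

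### 3.2 Pilot Confidence Sets

We begin with standard sets that test Bellman residuals against a function class, as in [29]. Let

$$\mathcal Q_r=\{(1-\gamma)f+\gamma f':f,f'\in\mathcal F\},\qquad \mathcal E=\mathcal Q_r-\mathcal Q_r.$$

For an artificial reward $g$, let $\mathcal Q_g=\{(1-\gamma)g+\gamma f:f\in\mathcal F\}$. Let $\mathcal R$ be either $\{r\}$ or a finite set of artificial rewards, and put $\beta=3\Lambda+\log|\mathcal R|$. For $g\in\mathcal R$, define

$$\widehat{\mathcal Q}_g=\Big\{q\in\mathcal Q_g:\ \sum_ie(x_i)\Delta_i^g(q)\le\tfrac14\sum_ie(x_i)^2+\beta+2\ \text{ for all }e\in\mathcal E\Big\}.$$

**Lemma 3.1.** *Under (2) and Assumption 1, with probability at least $1-\delta/8$, the following hold for all $g\in\mathcal R$.*

1. *The set $\widehat{\mathcal Q}_g$ contains a function within uniform distance $1/n$ of $q_g^\pi$.*
2. *For each $q\in\widehat{\mathcal Q}_g$, there is $e\in\mathcal E$ with $\|e-e_q^g\|_\infty\le1/n$ and $\sum_ie(x_i)^2\le6\beta$.*

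**Lemma 3.2.** *For every fixed $g:\mathcal X\to[0,1]$ and $t>0$,*

$$\Pr\Big(\mathcal C\ \text{ and }\ m\,d^\pi(g)>\sum_ig(x_i)+bt\Big)\le e^{-t}.$$

Apply Lemma 3.2 to the at most $e^{4D}$ functions $e^2$ with $e\in\mathcal E$. On $\mathcal C$, outside a further event of probability $\delta/8$, the pairs $(q,e)$ of Lemma 3.1 satisfy

$$d^\pi(e^2)\le 8\beta/m,\qquad \|e_q^g\|_\pi\le4\sqrt{\beta/m}.\tag{5}$$

By (3), the pilot estimates $J$ within $O(H\sqrt{C\Lambda/n})$. This bound contains the complexity factor that we want to remove.

## 4. Removing the Tradeoff

### 4.1 Online Balancing for a Known Target

With known sampling densities, rejection sampling extracts a sample from the target; this underlies replay evaluation [19]. In a small state space, per-state queues serve the same purpose [23]. The next theorem needs neither densities nor repeated states.

**Theorem 4.1 (Online balancing).** *Let $\mathcal Y$ be finite, let $\mathcal H$ be a finite nonempty class of functions $\mathcal Y\to[0,1]$, and let $\epsilon\in(0,1)$. There is a class $\mathcal G\supseteq\mathcal H\cup\{0\}$ of functions $\mathcal Y\to[0,1]$, depending only on $\mathcal H$ and $\epsilon$, with*

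$$\log|\mathcal G|\lesssim\epsilon^{-3}\log(2|\mathcal H|)\log(4|\mathcal Y|),$$

*that has the following property. For every probability measure $\nu$ on $\mathcal Y$, every $m>0$ and every $n$, there are maps $a_i:\mathcal Y^i\to[0,1]$ such that every sequence $y_1,\dots,y_n$ satisfies*

$$\max_{h\in\mathcal H}\Big|\nu(h)-\frac1m\sum_{i=1}^na_i(y_1,\dots,y_i)h(y_i)\Big|\le3\epsilon+\operatorname{def}(\nu),$$

*where the coverage deficit is*

$$\operatorname{def}(\nu)=\max_{g\in\mathcal G}\Big\{\nu(g)-\frac1m\sum_{i=1}^ng(y_i)\Big\}.$$

The deficit is one-sided and ignores the order of the sequence. Irrelevant observations cannot increase it. By Lemma 3.2, coverage in hindsight makes $\operatorname{def}(d^\pi)$ at most $b\log(|\mathcal G|/\delta)/m$, except with probability $\delta$.

The proof passes to a martingale problem by minimax duality, as in online learning [1]. The dual object is a martingale of functions on $\mathcal Y$. We stop it separately at each point, when its value there approaches zero. The surviving part is nonnegative, so the one-sided coverage condition applies to it. The key step is that the set of surviving points has a short description, independent of $n$. For this we track the martingale with the multiplicative-weights device of [11]. Continuity of the paths comes from Gaussian observations, as in stochastic localization [7].

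### 4.2 Balancing for an Unknown Target

In an MDP, the target $d^\pi$ is unknown. Inserting an estimate into Theorem 4.1 would make the weights depend on future data. We instead average over fixed targets, using a mixing distribution that is insensitive to estimation error.

Identify functions that are constant on cells with functions on $\mathcal Y$. For any two maps $\nu,\nu':\mathcal G\to\mathbb R$, write $\|\nu-\nu'\|_{\mathcal G}=\max_{g\in\mathcal G}|\nu(g)-\nu'(g)|$. Set

$$k=\lceil\epsilon^{-2}\log(2|\mathcal G|)\rceil,\qquad \eta=\epsilon/(kD).$$

For $z\in\mathcal Y^k$, let $\nu_z$ be its empirical measure. Let $a_i^z$ be the weights from Theorem 4.1 for the target $\nu_z$, evaluated on the cells of $x_1,\dots,x_i$. Given estimates $\widehat d(g)$ of $d^\pi(g)$ for $g\in\mathcal G$, define

$$\widehat\Pi(z)\propto\exp\{-\|\nu_z-\widehat d\|_{\mathcal G}/\eta\},\qquad \tau_i=\sum_{z\in\mathcal Y^k}\widehat\Pi(z)\,a_i^z.\tag{6}$$

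This is the exponential mechanism [24] over small synthetic samples [3]. We analyze it with a distribution-dependent prior, as in [4]. Let $\sigma_q^2(x)$ be the conditional variance of $\zeta_i(q)$ given $x_i=x$.

**Lemma 4.1.** *Let $\widehat d$ depend arbitrarily on the data, and let $E$ be the event $\{\|\widehat d-d^\pi\|_{\mathcal G}\le\eta\}$.*

1. *On $E$, $\ \max_{h\in\mathcal H}|\mathbb P_\tau(h)-d^\pi(h)|\le11\epsilon+\operatorname{def}(d^\pi)$.*
2. *For fixed $q:\mathcal X\to[-1,1]$, $\lambda\in(0,1/2]$ and $t>0$,*

$$\Pr\Big(E\ \text{ and }\ \Big|\sum_i\tau_i\zeta_i(q)\Big|>\lambda m\,\mathbb P_\tau(\sigma_q^2)+\frac{2+t}\lambda\Big)\le2e^{-t}.$$

The weights (6) use the whole dataset, yet their concentration bound differs from that of predictable weights only by the additive constant $2$.

## 5. Estimation Algorithm

Set

$$\epsilon=\frac1{40H\Lambda},\qquad R=\sqrt{\frac\Lambda{m\epsilon}},\qquad \ell=2+\log(8/\delta),\qquad w=4\sqrt{\frac{H\ell}m}.$$

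The class to be balanced is

$$\mathcal H=\mathcal F\cup\{f^2:f\in\mathcal F\}\cup\{\min(e_+/R,1):e\in\mathcal E\}.$$

Its first two parts control conditional variances. Its last part magnifies small Bellman residuals, so that they are balanced on their own scale. Let $\mathcal G$ and $\eta$ be as in Section 4.

**Algorithm 1.** *Input: the data, $\pi$, $\mathcal Y$, $\mathcal F$, $C$, $b$ and $\delta$.*

1. If $m<1/\epsilon$, return $[0,1]$.
2. Compute $\widehat{\mathcal Q}_r$ with $\mathcal R=\{r\}$. Compute $\widehat{\mathcal Q}_g$ for all $g\in\mathcal G$ with $\mathcal R=\mathcal G$. If any of these sets is empty, return $[0,1]$.
3. If for some $g\in\mathcal G$ the set $\{q(s^0,\pi):q\in\widehat{\mathcal Q}_g\}$ has diameter above $\eta-1/n$, return $[0,1]$. Otherwise let $\widehat d(g)$ be its smallest element.
4. Compute the weights (6). If $\max_{h\in\mathcal H}|\mathbb P_\tau(h)-\widehat d(h)|>13\epsilon$, return $[0,1]$.
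5. Return

$$I=\Big[\min_{q\in\widehat{\mathcal Q}_r}\widehat L(q)-w,\ \max_{q\in\widehat{\mathcal Q}_r}\widehat L(q)+w\Big].$$

All searches are finite, and the maps $a_i^z$ solve a finite linear program that involves no unknown quantity. The checks in Steps 3 and 4 keep the interval valid when the supplied $C$ is wrong.

## 6. Theoretical Properties

### 6.1 Finite Sample Bound

**Theorem 6.1 (Tradeoff-free CI).** *There are universal constants $c_0,c_1$ such that, under (2) and Assumption 1, the output $I$ of Algorithm 1 has the following properties.*

1. *$\Pr(J\in I)\ge1-\delta$ for every $n$, whether or not the data cover $d^\pi$.*
2. *If $n\ge c_0\,C H^{17}\Lambda^{23}$, then*

$$\Pr\left(d^\pi\le C\bar\mu\ \text{ and }\ |I|>c_1\sqrt{\frac{C\log(2/\delta)}{(1-\gamma)n}}\right)\le\delta.$$

The complexity $D$ and the block length $b$ appear only in the burn-in. For linear and low-rank MDPs, the burn-in is polynomial in the natural parameters. For Gaussian RKHS balls, and for Hölder smoothness above $23$ times the state dimension, it holds for all large $n$. The density ratio may be arbitrarily rough in each case.

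The constant $C$ need not be known. Run the algorithm with $C=2^j$ at level $\delta/((j+1)(j+2))$ for $j\ge0$, and intersect the outputs. The result is valid, and part 2 holds with $\delta$ replaced by a constant multiple of $\delta/\log^2(4C)$.

The length is optimal even for three states and a fixed design.

**Proposition 6.1.** *Let $\gamma\ge1/2$, $C\ge6$, $\delta\le1/20$ and $n\ge CH\log(1/\delta)$. There are two three-state MDPs and a fixed design that covers both with constant $C$, for which the following holds. If, under each MDP, an interval has coverage probability at least $1-\delta$ and has length at most $L$ with probability at least $1-\delta$, then $L\gtrsim\sqrt{CH\log(1/\delta)/n}$.*

### 6.2 The Tradeoff under Bellman Completeness

Assumption 1 requires $Pv$ to be approximable for every bounded $v$. Bellman completeness requires this only for value functions in the class. The difference is essential.

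**Theorem 6.2.** *Let $\gamma\ge1/2$, $C\ge14$, $K\ge1$, $p=4K+5$ and $n\ge256\,CHK\log(40K)$. There are a finite state space with one action, a known $p$-dimensional function space $\mathcal L$, and a family of MDPs with data processes satisfying (2), such that:*

1. *In every MDP, $r\in\mathcal L$ and $P^\pi\mathcal L\subseteq\mathcal L$.*
2. *For every process, $d^\pi\le C\bar\mu$ holds surely, with $b=1$.*
3. *For a universal $c>0$, every estimator $\widehat J$ satisfies, on some member of the family,*

$$\Pr\left(|\widehat J-J|\ge c\sqrt{\frac{CHp}{n\log p}}\right)\ge\frac14.$$

The dependence on $C$, $p$ and $n$ is tight up to logarithms. For $g=r$, the proof of Lemma 3.1 needs only that $\mathcal Q_r$ approximates $q^\pi$ and that $\mathcal E$ approximates the residuals. Under completeness, we may take $\mathcal Q_r$ to be a $1/n$-net of the $[0,1]$-valued members of $\mathcal L$. The pilot then has error $O(H\sqrt{Cp\log(n)/n})$ at a fixed confidence level.

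The same family limits what a kernel representation can achieve.

**Corollary 6.1.** *Fix $\gamma\ge1/2$ and $C\ge14$. For all large $n$, there are a family as in Theorem 6.2 and a kernel bounded by $2$ such that the Bellman operator preserves the set of $[0,1]$-valued functions of RKHS norm at most $3$. On some member, every estimator errs by at least a constant multiple of $n^{-1/4}(\log n)^{-3/4}$ with probability at least $1/4$.*

In the construction, the data appear to cover two target visitations with the same feature mean. One is real. The other is selected by a logger who knows the MDP and has seen the noise. Hidden state labels, a device from [9], prevent the analyst from telling which is which. Under Assumption 1 this ambiguity cannot arise, because artificial rewards identify $d^\pi$ on the larger class $\mathcal G$.

## 7. Discussion

Under the minimum data collection condition and coverage in hindsight, a model of the transition kernel removes the bias–uncertainty tradeoff from the leading term. Bellman completeness does not. Two limitations remain. We have not optimized the burn-in in Theorem 6.1, and we do not know its smallest possible degree. We also do not know whether the weights can be computed in polynomial time, even for linear MDPs.

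## Appendix A. Technical Proofs

### A.1 Proof of Lemma 3.1

Fix $g\in\mathcal R$, $q\in\mathcal Q_g$ and $e\in\mathcal E$. Given $(\mathscr D_{i-1},x_i)$, the variable $\zeta_i(q)$ is centered and lies in an interval of length at most one. Hoeffding's lemma gives

$$\mathbb E\exp\sum_i\{2e(x_i)\zeta_i(q)-e(x_i)^2/2\}\le1.$$

There are at most $|\mathcal R|e^{6D}$ triples $(g,q,e)$, and $\mathcal E$ is symmetric. By Markov's inequality, with probability at least $1-\delta/8$, all triples satisfy

$$\Big|\sum_ie(x_i)\zeta_i(q)\Big|\le\tfrac14\sum_ie(x_i)^2+\beta.\tag{7}$$

By Assumption 1 and the Bellman equation, some $q^*\in\mathcal Q_g$ is within $1/n$ of $q_g^\pi$. Then $\|e_{q^*}^g\|_\infty\le2/n$, and (7) gives $q^*\in\widehat{\mathcal Q}_g$.

For every $q\in\mathcal Q_g$, Assumption 1 also gives $e\in\mathcal E$ within $1/n$ of $e_q^g$. If $q\in\widehat{\mathcal Q}_g$, then

$$\sum_ie(x_i)^2-1\le\sum_ie(x_i)\{\Delta_i^g(q)-\zeta_i(q)\}\le\tfrac12\sum_ie(x_i)^2+2\beta+2.$$

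Hence $\sum_ie(x_i)^2\le4\beta+6\le6\beta$. ∎

### A.2 Proof of Lemma 3.2

Let $S_j\in[0,b]$ be the sum of $g(x_i)$ over block $j$. Let $\mathbb E_j$ denote expectation given the history before that block. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E_je^{-S_j/b}\le\exp\{-\mathbb E_jS_j/(2b)\}$. Therefore

$$\mathbb E\exp\Big\{\frac1b\Big(\frac n2\bar\mu(g)-\sum_ig(x_i)\Big)\Big\}\le1.$$

On $\mathcal C$, $m\,d^\pi(g)\le n\bar\mu(g)/2$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Step 1: duality.** The rules $(a_i)$ form a finite-dimensional cube, and each signed imbalance is affine in the rule. Consider any joint law of a sequence $(Y_1,\dots,Y_n)$ and a function $F\in\mathcal H\cup(-\mathcal H)$. By the minimax theorem, it suffices to find, for each such law, a rule with

$$\mathbb E\Big[\nu(F)-\frac1m\sum_ia_iF(Y_i)-\operatorname{def}(\nu)\Big]\le3\epsilon.$$

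Put $f_i=\mathbb E[F|Y_1,\dots,Y_i]$ and take $a_i=\mathbf 1\{f_i(Y_i)>0\}$. We must prove

$$\nu(f_0)-\frac1m\sum_i\mathbb E[f_i(Y_i)_+]\le3\epsilon+\mathbb E\operatorname{def}(\nu),\tag{8}$$

for a class $\mathcal G$ that does not depend on the law.

**Step 2: continuous interpolation.** Put $Y_{n+1}=F$. For $i\le n+1$, let $Z_i(u)=u\,\mathbf e_{Y_i}+W_i(u)$ for $u\ge0$. Here $\mathbf e_{Y_i}$ is a coordinate vector. The $W_i$ are standard Brownian motions of the appropriate dimensions, independent of each other and of $(Y,F)$.

At time $t=i-1+u/(1+u)$, let $\mathscr A_t$ be the completed $\sigma$-field generated by $Z_1,\dots,Z_{i-1}$ and by $Z_i$ on $[0,u]$. Let $\mathscr A_{n+1}$ contain all the paths. The full path $Z_j$ determines $Y_j$ almost surely.

By Bayes' formula, the conditional law of $(Y,F)$ given $\mathscr A_t$ is its conditional law given $Y_1,\dots,Y_{i-1}$, reweighted on $\{Y_i=y\}$ by $\exp\{Z_i(u)_y\}$. This law is continuous in $u$. As $u\to\infty$, it converges almost surely to the conditional law given $Y_1,\dots,Y_i$.

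Thus $f_t=\mathbb E[F|\mathscr A_t]$ is a bounded continuous martingale on $[0,n+1]$. It agrees with $f_i$ at integer times $i\le n$, and $f_{n+1}=F$.

**Step 3: a tracker with few updates.** Maintain a distribution $\rho$ on $\mathcal H\cup(-\mathcal H)$, initially uniform, with mean function $\widehat f$. Whenever $\|f_t-\widehat f\|_\infty\ge\epsilon$, use a fixed tie-breaking rule to choose $y\in\mathcal Y$ and $s\in\{-1,1\}$ with $s\{f_t(y)-\widehat f(y)\}\ge\epsilon$. Multiply each $\rho(f)$ by $e^{\epsilon sf(y)}$ and renormalize. Repeat at the same time $t$ until the distance is below $\epsilon$.

The $j$th update, if it occurs, takes place at a stopping time $T_j$. Its choices $(y_j,s_j)$ are $\mathscr A_{T_j}$-measurable. Hoeffding's lemma, applied to the normalizing constant, gives

$$\log\rho^{(j)}(F)-\log\rho^{(j-1)}(F)\ge\epsilon s_j\{F(y_j)-\widehat f^{(j-1)}(y_j)\}-\epsilon^2/2.$$

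By optional stopping, the right side has conditional mean at least $\epsilon^2/2$ given $\mathscr A_{T_j}$. Every partial sum of the left side is at most $\log(2|\mathcal H|)$. The total number of updates $N^*$ therefore satisfies

$$\mathbb EN^*\le2\epsilon^{-2}\log(2|\mathcal H|).$$

In particular, $N^*$ is finite almost surely. With $N_0=\lceil2\epsilon^{-3}\log(2|\mathcal H|)\rceil$, we have $\Pr(N^*>N_0)\le\epsilon$.

**Step 4: pointwise stopping.** Let $\widehat f_t$ be the tracker after all updates at times up to and including $t$. Then $\|f_t-\widehat f_t\|_\infty<\epsilon$ for all $t$. Define

$$T(y)=\inf\{t\in[0,n+1]:\widehat f_t(y)\le\epsilon\},\qquad U=\{y:T(y)=\infty\}.$$

Each $T(y)$ is a stopping time, and three facts follow.

- For $t<T(y)$, we have $f_t(y)>0$. In particular, $F>0$ on $U$.
- If $T(y)<\infty$, then $f_{T(y)}(y)\le2\epsilon$.
- If $0<T(y)<\infty$, then $f_{T(y)}(y)\ge0$, by continuity.

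Optional stopping from time zero gives

$$f_0(y)\le2\epsilon+\mathbb E[F(y)\mathbf 1_U(y)].\tag{9}$$

On $\{T(y)\le i\}$, we have $\mathbf 1_U(y)=0$. On $\{T(y)>i\}$, optional stopping from time $i$ gives

$$\mathbb E[F(y)\mathbf 1_U(y)|\mathscr A_i]=f_i(y)-\mathbb E\big[f_{T(y)}(y)\mathbf 1\{T(y)<\infty\}\big|\mathscr A_i\big]\le f_i(y).$$

Since $Y_i$ is $\mathscr A_i$-measurable, the two cases imply

$$\mathbb E[F(Y_i)\mathbf 1_U(Y_i)]\le\mathbb E[f_i(Y_i)_+].\tag{10}$$

**Step 5: counting the surviving sets.** The list $(y_j,s_j)_{j\le N^*}$ determines the successive trackers. Attach one bit to each tracker, including the initial one, to record whether it occurs as a value of the process $\widehat f_t$. This transcript determines $U$; the update times are not needed.

Let $\mathcal U$ consist of $\emptyset$, $\mathcal Y$, and all sets determined by transcripts with at most $N_0$ updates. Then

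$$|\mathcal U|\le2+2\sum_{j=0}^{N_0}(4|\mathcal Y|)^j\le(4|\mathcal Y|)^{N_0+1}.$$

Put $\mathcal G=\{h\mathbf 1_V:h\in\mathcal H,\ V\in\mathcal U\}$. This class has the claimed size and depends only on $\mathcal H$ and $\epsilon$.

Let $G=F\mathbf 1_U$ if $N^*\le N_0$, and let $G=0$ otherwise. If $F\in-\mathcal H$, then $U$ is empty. Hence $G\in\mathcal G$ and $0\le G\le F\mathbf 1_U$ in all cases. Also, $\mathbb E\nu(F\mathbf 1_U)\le\mathbb E\nu(G)+\epsilon$. Integrating (9) and using (10), the left side of (8) is at most

$$3\epsilon+\mathbb E\Big[\nu(G)-\frac1m\sum_iG(Y_i)\Big]\le3\epsilon+\mathbb E\operatorname{def}(\nu).\qquad ∎$$

### A.4 Proof of Lemma 4.1

**Part 1.** Draw $k$ independent cells from $d^\pi$. Since $2|\mathcal G|e^{-2k\epsilon^2}<1$, Hoeffding's inequality shows that some $z$ has $\|\nu_z-d^\pi\|_{\mathcal G}\le\epsilon$.

The Gibbs distribution $\widehat\Pi$ minimizes the mean of $\|\nu_z-\widehat d\|_{\mathcal G}$ minus $\eta$ times the entropy. Hence, on $E$,

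$$\sum_z\widehat\Pi(z)\|\nu_z-\widehat d\|_{\mathcal G}\le\epsilon+\eta+\eta kD=2\epsilon+\eta.$$

Since $\eta\le\epsilon$, the $\widehat\Pi$-average of $\|\nu_z-d^\pi\|_{\mathcal G}$ is at most $4\epsilon$. For $h\in\mathcal H\subseteq\mathcal G$, Theorem 4.1 gives

$$\Big|\frac1m\sum_ia_i^zh(x_i)-d^\pi(h)\Big|\le3\epsilon+\operatorname{def}(d^\pi)+2\|\nu_z-d^\pi\|_{\mathcal G}.$$

Averaging over $z$ proves the claim.

**Part 2.** Define the nonrandom distribution $\Pi(z)\propto\exp\{-\|\nu_z-d^\pi\|_{\mathcal G}/\eta\}$. On $E$, the unnormalized masses of $\widehat\Pi$ and $\Pi$ differ by a factor of at most $e$. Thus $\widehat\Pi\le e^2\Pi$.

For either sign, put

$$M_z=\exp\sum_ia_i^z\{\pm\lambda\zeta_i(q)-\lambda^2\sigma_q^2(x_i)\}.$$

The weight $a_i^z\in[0,1]$ is determined before $s_i'$ is drawn, and $|\lambda\zeta_i(q)|\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ therefore gives $\mathbb EM_z\le1$. On $E$, Jensen's inequality yields

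$$\exp\Big\{\pm\lambda\sum_i\tau_i\zeta_i(q)-\lambda^2m\,\mathbb P_\tau(\sigma_q^2)\Big\}\le\sum_z\widehat\Pi(z)M_z\le e^2\sum_z\Pi(z)M_z.$$

The last sum has mean at most one. Apply Markov's inequality for each sign. ∎

### A.5 Proof of Theorem 6.1

Since $\sum_i\tau_i\le n$, changing $f$ uniformly by $1/n$ changes $\mathbb P_\tau(f)$ by at most $1/m$. We also use $m\le n$.

#### A.5.1 Validity

The two applications of Lemma 3.1 fail with total probability at most $\delta/4$. Suppose that both hold. The output $[0,1]$ contains $J$, so assume that the algorithm reaches Step 5.

Part 1 of Lemma 3.1 and Step 3 imply the event $E$. Steps 1 and 4 then give

$$1/m\le\epsilon,\qquad \max_{h\in\mathcal H}|\mathbb P_\tau(h)-d^\pi(h)|\le14\epsilon.\tag{11}$$

Write $q=q^\pi$ and $v=q(\cdot,\pi)$, so that $\sigma_q^2=\gamma^2\{P(v^2)-(Pv)^2\}$. Jensen's inequality and (1) give $\gamma\, d^\pi(P(v^2))\le d^\pi(q^2)$. The Bellman equation gives

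$$(\gamma Pv)^2=\{q-(1-\gamma)r\}^2\ge q^2-2(1-\gamma)q.$$

Consequently,

$$d^\pi(\sigma_q^2)\le(1-\gamma)\,d^\pi(2q-q^2)\le1/H.$$

By Assumption 1, $\sigma_q^2$ is within $3/n$ of $\gamma^2(f_1-f_2^2)$ for some $f_1,f_2\in\mathcal F$. Thus (11) gives

$$\mathbb P_\tau(\sigma_q^2)\le1/H+28\epsilon+6/m\le2/H.$$

Apply part 2 of Lemma 4.1 with $t=\log(8/\delta)$ and $\lambda=\sqrt{H\ell/(2m)}$. We have $\lambda\le1/2$, because $\ell\le2\Lambda$ and $m\ge40H\Lambda$. By (4), outside a further event of probability $\delta/4$,

$$|\widehat L(q^\pi)-J|\le\sqrt{8H\ell/m}.\tag{12}$$

Some $q^*\in\widehat{\mathcal Q}_r$ is within $1/n$ of $q^\pi$. It satisfies

$$|\widehat L(q^*)-\widehat L(q^\pi)|\le1/n+2H/m\le\sqrt{H/m}.$$

Hence $|\widehat L(q^*)-J|\le w$, and $J\in I$. The total failure probability so far is at most $\delta/2$.

#### A.5.2 The checks pass under coverage

Since $|\mathcal H|\le3e^{4D}$, we have

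$$\log|\mathcal G|\lesssim\epsilon^{-3}\Lambda^2,\qquad 1/\eta\lesssim\epsilon^{-6}\Lambda^3.$$

Work on $\mathcal C$, and apply Lemma 3.2 to $\{e^2:e\in\mathcal E\}$ and to $\mathcal G$. Outside an event of probability $\delta/4$, (5) holds for both choices of $\mathcal R$, and

$$\operatorname{def}(d^\pi)\le\frac{b\log(8|\mathcal G|/\delta)}m\le\epsilon.$$

The last inequality uses the burn-in.

For $g\in\mathcal G$ and $q\in\widehat{\mathcal Q}_g$, (3) and (5) give

$$|q(s^0,\pi)-d^\pi(g)|\lesssim H\sqrt{\epsilon^{-3}\Lambda^2/m}.$$

Step 3 therefore passes once $m$ exceeds a sufficiently large multiple of $H^2\epsilon^{-15}\Lambda^8$. This is the stated burn-in. Step 1 passes as well, and Step 2 passes by Lemma 3.1. Part 1 of Lemma 4.1 bounds the quantity in Step 4 by $12\epsilon+\eta\le13\epsilon$. So the algorithm reaches Step 5, and (11) holds.

#### A.5.3 Length

Fix $q\in\widehat{\mathcal Q}_r$, and take $e$ from Lemma 3.1 with $\beta=3\Lambda$.

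*Bias.* Both functions $h_\pm=\min((\pm e)_+/R,1)$ belong to $\mathcal H$, and

$$|e-R(h_+-h_-)|=(|e|-R)_+\le e^2/R.$$

By (11), (5) and $\mathbb P_\tau(e^2)\le18\Lambda/m$,

$$|\mathbb P_\tau(e_q^r)-d^\pi(e_q^r)|\le28R\epsilon+\frac{42\Lambda}{mR}+\frac2m\lesssim\sqrt{\epsilon\Lambda/m}.\tag{13}$$

*Uncertainty.* Put $\chi=q-q^\pi$, so that $\chi=\gamma P^\pi\chi-e_q^r$. Jensen's inequality and (1) give $\|\gamma P^\pi\chi\|_\pi\le\sqrt\gamma\,\|\chi\|_\pi$. Therefore

$$\|\chi\|_\pi^2\le4H^2\|e_q^r\|_\pi^2\le192H^2\Lambda/m\le\epsilon.$$

Let $u=\chi(\cdot,\pi)$. Then $\sigma_\chi^2\le\gamma^2P(u^2)$, and $P(u^2)$ is within $1/n$ of $\mathcal F$. By (11) and (1),

$$\mathbb P_\tau(\sigma_\chi^2)\le\|\chi\|_\pi^2+14\epsilon+2/m\le17\epsilon.$$

Apply part 2 of Lemma 4.1 to all of the at most $e^{2D}$ fixed functions $q-q^\pi$ with $q\in\mathcal Q_r$. Take $t=2D+\log(8/\delta)$ and $\lambda=R$, which is at most $1/2$ by the burn-in. Outside an event of probability $\delta/4$, every $q\in\widehat{\mathcal Q}_r$ satisfies

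$$\frac1m\Big|\sum_i\tau_i\zeta_i(q-q^\pi)\Big|\le17R\epsilon+\frac{4\Lambda}{mR}=21\sqrt{\epsilon\Lambda/m}.\tag{14}$$

Combining (4) with (12)–(14),

$$\max_{q\in\widehat{\mathcal Q}_r}|\widehat L(q)-J|\lesssim\sqrt{H\ell/m}+H\sqrt{\epsilon\Lambda/m}\lesssim\sqrt{H\ell/m}.$$

Thus $|I|\lesssim\sqrt{CH\log(2/\delta)/n}$. The excluded events have total probability at most $\delta$. ∎

### A.6 Proof of Proposition 6.1

From $s^0$, the chain moves with probability $1/2\pm\alpha$ to an absorbing state with reward one. Otherwise it moves to an absorbing state with reward zero. The reward at $s^0$ is zero, so $J_\pm=\gamma(1/2\pm\alpha)$.

Sample $s^0$ exactly $N=\lceil n/(CH)\rceil$ times, and each absorbing state at least $n/C$ times. This fits within $n$ observations and gives coverage. Take $\alpha^2=\log(1/(6\delta))/(23N)$, so that $\alpha\le1/4$. The Kullback–Leibler divergence between the two data laws is at most $22N\alpha^2<\log(1/(6\delta))$.

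By the Bretagnolle–Huber inequality [26], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}>3\delta$. If $L<2\gamma\alpha$, the test that checks whether $J_+$ lies in the interval has error probabilities at most $\delta$ and $2\delta$. This is a contradiction, so $L\ge2\gamma\alpha$. ∎

### A.7 Proof of Theorem 6.2

Put

$$L=\log(40K),\quad N=\Big\lceil\frac n{CHK}\Big\rceil\ge256L,\quad \alpha=\frac1{\sqrt{400NL}},\quad W=2\sqrt{L/N}\le\frac18,\quad M=10n^2.$$

For each $\omega^*\in\{-1,1\}$, we define a prior on pairs consisting of an MDP and a data process.

**Step 1: the MDPs.** A *type* is a triple $\iota=(l,\omega,j)\in[K]\times\{-1,1\}\times\{1,2\}$. The states are:

- the initial state $s^0$;
- two absorbing states, *success* and *failure*;
- two *arms* $u_\iota$ and $v_\iota$ for each type;
- $4KM$ *gates*.

The reward is one at success and zero elsewhere. Assign $M$ gates to each type, uniformly at random. The name of a gate does not reveal its type. A gate of type $\iota$ moves to $u_\iota$ or $v_\iota$ with equal probability.

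Draw the $\theta_\iota$ independently from $\mathcal N(0,1/N)$ conditioned on $[-W,W]$. Each arm moves to success or failure, with

$$P(\text{success}\,|\,u_\iota)=\tfrac12+\theta_\iota,\qquad P(\text{success}\,|\,v_\iota)=\tfrac12+\tfrac12\omega^*\alpha-\theta_\iota.$$

For each $l$, draw $j_{l,\omega^*}$ independently and uniformly from $\{1,2\}$. Call the type $(l,\omega^*,j_{l,\omega^*})$ *real*. From $s^0$, the chain moves to a uniformly chosen gate of a real type. Every MDP in the prior has

$$J=\gamma^3\big(\tfrac12+\tfrac14\omega^*\alpha\big).\tag{15}$$

Let $\mathcal L$ consist of the functions $q$ that are constant on the gates and for which $q(u_\iota)+q(v_\iota)$ does not depend on $\iota$. This space has dimension $4K+5$ and contains $r$.

For $q\in\mathcal L$, the function $P^\pi q$ is constant on the gates. Its sum over a pair of arms does not depend on $\iota$, because $\theta_\iota$ cancels. This proves part 1.

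**Step 2: the data.** First sample every $u_\iota$ exactly $N$ times. Let $Y_\iota\in\{0,1\}^N$ be the outcomes, and let $\varphi(\theta,y)$ be the joint density of $(\theta_\iota,Y_\iota)$. Put $\varphi'(\theta,y)=\varphi(\theta-\omega^*\alpha,y)$. Both densities have the same $y$-marginal, which we call $\bar\varphi$.

Let $\kappa$ be the ratio $\varphi'/\varphi$ clipped to $[1/2,3/2]$, with $\kappa=1$ where $\varphi=0$. For each $l$, let $\kappa_j$ be its value at $(\theta_\iota,Y_\iota)$ for $\iota=(l,-\omega^*,j)$. The logger sets $j_{l,-\omega^*}=1$ with probability $(1+\kappa_1-\kappa_2)/2$, and sets it to $2$ otherwise.

Next, go through the pairs $(l,\omega)$ in a fixed order. For $\iota=(l,\omega,j_{l,\omega})$, sample $v_\iota$ exactly $N$ times, and sample $N$ independent uniform gates of type $\iota$. Finally, sample $s^0$ and each absorbing state $\lceil n/C\rceil$ times.

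Since $H\ge2$, this uses $8KN+3\lceil n/C\rceil\le14n/C\le n$ observations. Take any remaining observations at failure.

Each real arm has $d^\pi$-mass at most $1/(HK)\le CN/n$. Each real gate has mass at most $CN/(nM)$. The other arms and gates have mass zero, and the remaining three states have $\bar\mu$-mass at least $1/C$. This proves part 2.

**Step 3: clipping is rare.** We claim that, for either sign and $(\theta,Y)\sim\varphi$,

$$\Pr\Big(\Big|\log\frac{\varphi(\theta\pm\alpha,Y)}{\varphi(\theta,Y)}\Big|>0.4\Big)\le\frac1{10K}.\tag{16}$$

Except with probability $2e^{-L}$, we have $|\theta|\le\sqrt{2L/N}$. Then $|\theta\pm\alpha|\le W$, and the prior contributes at most $\alpha\sqrt{2NL}+N\alpha^2/2\le0.072$ to the absolute log ratio.

Given such a $\theta$, both success probabilities lie in $[3/8,5/8]$. The log likelihood ratio is therefore a sum of $N$ independent terms bounded by $3\alpha$. Its mean has absolute value at most $5N\alpha^2\le0.004$. By Hoeffding's inequality, it deviates from its mean by more than $0.3$ with probability at most $2e^{-2L}$. This proves (16).

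Let $\psi=\kappa\varphi-\varphi'$. Since $0.4<\log(3/2)$, applying (16) once with each sign gives

$$\|\psi\|_1\le\int_{\{\varphi'<\varphi/2\}}\varphi+\int_{\{\varphi'>3\varphi/2\}}\varphi'\le\frac1{5K}.$$

**Step 4: the selected type imitates a real one.** Fix $l$, and consider the two types with $\omega=-\omega^*$. Drop the indices $l$ and $\omega$. On the event that index $1$ is selected, the density of $(\theta_1,Y_1,Y_2)$ is

$$\frac12\Big\{(\varphi'+\psi)(\theta_1,y_1)\,\bar\varphi(y_2)-\varphi(\theta_1,y_1)\int\psi(\theta,y_2)\,d\theta\Big\}.$$

The formula for index $2$ is symmetric. So, up to total variation $\|\psi\|_1$, the selected index $j$ is uniform, the pair $(\theta_j,Y_j)$ has density $\varphi'$, and the other outcome vector is independent with density $\bar\varphi$.

Under this approximating law, put $\widetilde\theta=\theta_j-\omega^*\alpha$. Then $(\widetilde\theta,Y_j)\sim\varphi$, and the selected $v$-arm has success probability $\frac12+\frac12\omega\alpha-\widetilde\theta$. For $\omega=\omega^*$, the same description is exact with $\widetilde\theta=\theta_j$.

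This description does not involve $\omega^*$, and different pairs $(l,\omega)$ are independent. Once the gate names are erased, both data laws are therefore within total variation $1/5$ of one common law.

**Step 5: gate names.** Represent each sampled gate by its type and an independent uniform index in $[M]$. A uniformly random bijection maps these pairs to gate names. At most $n$ gates appear in the data, so their indices are distinct except with probability $n^2/(2M)=1/20$.

This event is independent of the data with the names erased. Conditional on it, the names form a uniform sequence of distinct gates, independent of the rest of the data. The two mixture laws of the full data are thus within total variation $2/5+1/20<1/2$.

By (15), any estimator errs by at least $\gamma^3\alpha/4$ with probability at least $1/4$ under one of the two priors, and hence on one of its members. Since $N\le2n/(CHK)$, we have $\gamma^3\alpha\gtrsim\sqrt{CHp/(n\log p)}$. ∎

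### A.8 Proof of Corollary 6.1

Declare the following basis of $\mathcal L$ orthonormal:

- the indicators of $s^0$, of success, of failure, of all gates, and of all arms;
- the $4K$ functions $\mathbf 1_{u_\iota}-\mathbf 1_{v_\iota}$.

The resulting kernel is bounded by $2$. If $q\in\mathcal L$ takes values in $[0,1]$, so does $(1-\gamma)r+\gamma P^\pi q$. The first five coefficients of this image lie in $[0,1]$. Each remaining coefficient is at most $W+\alpha/4\le2W$ in absolute value. Its squared norm is therefore at most

$$5+16KW^2=5+64KL/N,$$

which is at most $9$ when $N\ge16KL$.

Take $K=\lfloor c'\sqrt{n/\log n}\rfloor$, with $c'>0$ small depending on $C$ and $\gamma$. For large $n$, this condition and the sample size condition of Theorem 6.2 both hold. The lower bound is then of order $\sqrt{K/(n\log n)}$, that is, $n^{-1/4}(\log n)^{-3/4}$. ∎
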